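# Counting Label Changes in the Search for a Maximum Matching

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how often vertices must be relabelled during a search for an augmenting path. The labels are of the kind used by Balinski [1]: each vertex names the next vertex on an alternating path to the origin, and the labels are kept correct as edges are examined. For a graph with $m$ vertices, [1] gives a bound of $m^2$ labellings in one search and $m^3$ in all. We prove the following.

(a) In any order of examination, $O(m\log m)$ label changes per search suffice. In the depth-first order of [1], $\Omega(m\log m)$ can be necessary, even if all degrees are at most three and the whole search is known beforehand.

(b) Suppose the vertices must also be able to check the labels by looking a distance $\rho$. Then the worst-case number is $\Theta(m\log m+m^2/\rho)$, with labels of any length allowed. The lower bound again holds in depth-first order.

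(c) In breadth-first order, with no check required, $O(m)$ changes per search suffice.

Over a complete depth-first computation, therefore, $m^3$ can be lowered to $m^2\log m$ and no further. For labels checked within a fixed radius its order cannot be lowered at all. These are counts of label changes, not running times. Section 2 fixes the problem and recalls earlier work before we turn to the labelling rules.

## 2. THE PROBLEM

Let $G$ be a graph with at most $m$ vertices, $M$ a matching, and $v_0$ an exposed vertex. The mate of $x$ is written $\bar x$. Logarithms are to base 2. In a subgraph $H$ containing $v_0$, a vertex is *even* if $H$ has a simple alternating path of even length from it to $v_0$. The other vertices of $H$ are *odd*.

A *search* starts from $H=\{v_0\}$. Each step *examines* a new edge $(v,w)\notin M$ with $v$ even. If $w\ne v_0$ is exposed, an augmenting path has been found and the search ends. Otherwise the edge is added to $H$, together with $w$, $\bar w$ and $(w,\bar w)$ if $w$ is new. The successive graphs $H$ are the *stages*.

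A *labelling* of a stage gives $v_0$ the label $[v_0,v_0]$ and every other vertex $x$ a label $[f(x),\bar x]$. The second component is filled in just when $x$ is even. The first, the *pointer*, is filled in just when $\bar x$ is even, and names a neighbor of $x$ along an edge of $H-M$. For each even $x$ the *route*

$$x,\ \bar x,\ \pi(x),\ \overline{\pi(x)},\ \pi^2(x),\dots,\qquad \text{where } \pi(x)=f(\bar x),$$

must be a simple path ending at $v_0$. A labelling is required at every stage. Each vertex whose label differs from its label at the preceding stage counts as one *change*.

The components of the subgraph of $H$ induced by the even vertices are called *blossoms*. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We use the following known facts.

**Lemma 1** (Edmonds [3]; see [8], [9]). (i) *Every blossom is factor-critical. One of its vertices, the base, is $v_0$ or the mate of an odd vertex, and $M$ pairs off the rest. The mate of every odd vertex is a base.*

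(ii) *Let the parent of a blossom with base $b\neq v_0$ be the blossom containing the vertex from which $\bar b$ was first reached. Then the blossoms form a tree rooted at the blossom of $v_0$.*

(iii) *A step which brings in $w$ and $\bar w$ makes $w$ odd and $\{\bar w\}$ a blossom. A step whose edge joins two blossoms unites into one blossom $B^*$ certain blossoms $B_0,\dots,B_k$, which form a subtree with top $B_0$, and the mates $a_1,\dots,a_k$ of the bases of $B_1,\dots,B_k$. Shrinking each $B_i$ in $B^*$ to a vertex gives a factor-critical graph. Blossoms change in no other way.*

A step of the second kind is a *merger*, and $B_1,\dots,B_k$ are *absorbed* in it. A merger may take several of Edmonds' shrinkings, since a vertex which turns even may already have examined edges to other blossoms. Each further shrinking involves the pseudovertex just made, so only one new blossom results.

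Let the edges at each vertex be given in a list. A search is *depth-first* if each step takes the first unexamined edge at an even vertex whose blossom is as deep as possible in the tree. The exponents of [1] serve this purpose, and on the examples of Section 5 the two rules close odd cycles in the same order.

Paths are also recorded without shrinking by Witzgall and Zahn [15], and through ear decompositions in [8] and [9]. For labels of the present kind we know of no earlier upper bound of smaller order than $m^2$ per search, and of no superlinear lower bound.

Other kinds of labels behave differently. Gabow's labels [4] need not be rewritten, but a path must be recovered from them by recursion. Names of blossoms can be maintained with $O(m\log m)$ changes by renaming the smaller part (see, for example, [11]). That argument does not apply to pointers, since a merger may reverse a path through its largest part. For the related problem of maintaining a maximum arborescence forest, $O(m)$ arc insertions can force $\Omega(m^2)$ changes [2]. For running times, see [10] and the recent preprint [12].

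## 3. LABELLING

The rules are essentially the ear rules of [8] and [9], with each merger treated as a whole. What is new is the count of changes.

**Rule 0.** *Label $v_0$ with $[v_0,v_0]$.*

**Rule 1** ("grow"). *If the edge $(v,w)$ brings in $w$ and $\bar w$, label them $[v,-]$ and $[-,w]$.*

In a merger, call the sets $B_i\cup\{a_i\}$, $i\ge1$, *units*. Start with $C=B_0$, and while $C\ne B^*$ find an *ear* as follows.

In the shrunken graph of Lemma 1(iii) the units are the matching edges. This graph is factor-critical. Hence it is connected, and each of its vertices has an even alternating path to $B_0$. Take an edge from $C$ to a vertex outside $C$, and follow such a path from that vertex until it first meets $C$. Each unit passed meets one nonmatching edge of this walk at $a_i$ and the other at a vertex of $B_i$, called its *entry*. Fill in the unit with the route from its entry to the base of $B_i$, followed by the matching edge to $a_i$.

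The resulting ear is an alternating path whose two ends, which may coincide, lie in $C$. Its first and last edges are not in $M$. By a vertex *on the ear* we always mean an interior vertex.

**Rule 2** ("ear"). *For every $x$ on the ear, let $f(x)$ be its neighbor along the nonmatching edge of the ear, and fill in its second component. Add to $C$ all the units passed by the ear.*

During a merger we regard $C$ as a blossom with the same base as $B_0$.

**Lemma 2.** *The route of each vertex of a blossom stays in that blossom, without repetition, until it reaches the base. Consequently the rules give a labelling of every stage.*

*Proof.* Only Rule 2 needs attention, and it alters no pointer in the old set $C$. A vertex on the ear is now routed along the ear to one of its ends, and from there within the old $C$.

Any other vertex of a unit passed follows its old route until it first meets the ear. It does meet the ear, since the old base lies on it. It arrives by a nonmatching edge, since the vertices on the ear are closed under taking mates. From there it follows the route just described, and no vertex is repeated.

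Finally, an odd vertex retains the pointer given by Rule 1. A complete route therefore climbs the tree of Lemma 1(ii) to $v_0$. ∎

## 4. STRUCTURE OF LABELLED GRAPHS AND NUMBER OF CHANGES

The map $\pi$ makes each blossom a tree rooted at its base. In this section "child" and "descendant" refer to these trees.

A vertex $x$ other than a base is *firm* if $\pi(x)$ is not a base and $f(\pi(x))=\bar x$. Otherwise it is *loose*. Thus a vertex has at most one firm child, and a base has none.

Let $D(z)$ be the set of descendants of $z$, including $z$, and let $s(z)=|D(z)|$. Put

$$d(z)=s(z)-\max\{s(y): y \text{ a loose proper descendant of } z\},$$

where an empty maximum is 0, and put

$$q(z)=\min\{s(z),\,2d(z)\},\qquad \Phi=\sum_{z\text{ loose}}\log q(z).$$

We have $q(z)\ge d(z)\ge1$, so $\Phi\ge0$.

The division into firm and loose follows the solid and dashed edges of Sleator and Tarjan [13]. Sums of logarithms of subtree sizes were used for path reversal by Ginat, Sleator and Tarjan [5]. Here a reversal also tears the mates of the path's vertices out of the tree, and the truncation by $2d(z)$ is what will give the linear bound of Section 6.

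**Lemma 3.** *Let $y$ be a proper descendant of $z$, with no loose vertex strictly between them.*

(i) *If $y$ is loose and $s(y)\ge s(z)/2$, then $q(z)=2(s(z)-s(y))$.*

(ii) *If $y$ is loose and $s(y)<s(z)/2$, then $q(z)>s(y)$.*

(iii) *If $y$ is firm, then $q(y)\le q(z)$.*

*Proof.* If $z$ has no loose proper descendant, only (iii) can arise, and then $q(z)=s(z)\ge q(y)$. Otherwise let $y^*$ attain the maximum in $d(z)$. The set $D(y^*)$ is either contained in $D(y)$ or disjoint from it.

In (i) it follows that $s(y^*)=s(y)$, so $d(z)=s(z)-s(y)\le s(z)/2$. In (ii) either alternative gives $d(z)>s(y)$. In (iii) we have $y^*\ne y$, and either alternative gives $d(y)\le|D(y)-D(y^*)|\le d(z)$. Also $s(y)\le s(z)$. ∎

Write $\lambda(x)=1+\log x$.

**Lemma 4.** *Suppose Rule 2 adds a set $W$ to $C$. The number of labels changed plus the increase in $\Phi$ is at most*

$$\sum_B\bigl(3+2\log|B|\bigr)+O\Bigl(\lambda(|W|)\,\lambda\bigl(\min\{|W|,|C|\}\bigr)\Bigr),\tag{1}$$

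*the sum being over the blossoms $B$ of the units in $W$.*

*Proof.* Consider one unit $B\cup\{a\}$. Let $x_0$ be its entry, let $x_{j+1}=\pi(x_j)$, and let $x_k$ be the base. For $j<k$ the rule leaves $f(\bar x_j)$ alone and sets $f(x_{j+1})=\bar x_j$. The latter is a change exactly when $x_j$ is loose. Let $z_1,\dots,z_r$ be the loose vertices among $x_0,\dots,x_{k-1}$, in this order. Labels in the unit change only at $a$, $x_0$ and the vertices $\pi(z_i)$. This makes at most $r+2$ changes.

We first show that $q(z)$ does not increase when $z\in B$ is off the ear. Its new set of descendants $D'(z)$ consists of the vertices whose old route reaches $z$ without meeting the ear. Hence $D'(z)\subseteq D(z)$, which settles the matter if $z$ had no loose proper descendant. Otherwise let $y^*$ attain the old maximum in $d(z)$. If $y^*\in D'(z)$, then $y^*$ is still loose and $D'(y^*)=D'(z)\cap D(y^*)$. If $y^*\notin D'(z)$, then $D'(z)$ is disjoint from $D(y^*)$. In both cases $d(z)$ does not increase, and so neither does $q(z)$.

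Now strike from $\Phi$ the terms of all vertices on the ear, among them $z_1,\dots,z_r$. A vertex off the ear becomes loose only if it was the firm child of a vertex whose pointer changes. The firm child of $x_0$ contributes at most $\log|B|$. If $r>0$, then $\pi(z_r)$ is the base and has no firm child.

For $1\le i<r$, set the contribution of the firm child $y_i$ of $\pi(z_i)$ against the term struck out for $z_{i+1}$. By the paragraph before last we may use the old values of $q$ and $s$. Lemma 3(iii) gives $q(y_i)\le q(z_{i+1})$, so the exchange never raises $\Phi$. If $s(z_i)\ge s(z_{i+1})/2$, Lemma 3(i) gives

$$q(y_i)\le s(y_i)\le s(z_{i+1})-s(z_i)=q(z_{i+1})/2,$$

so the exchange lowers $\Phi$ by at least 1. This remains true if $y_i$ is absent or lies on the ear, since then there is no new term and $q(z_{i+1})\ge2$. At each remaining index $s$ more than doubles, so there are at most $\log|B|$ such indices. The unit therefore accounts for at most

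$$(r+2)+\log|B|-(r-1-\log|B|)=3+2\log|B|.$$

After the rule is applied, every vertex on the ear is firm except the two whose parents lie in the old $C$. These two contribute at most $2\log|W|$. They are the roots of two trees which partition $W$. It remains to find how the terms of $C$ grow when these trees are hung on $C$, one after the other.

Let one tree be hung at $u\in C$. Let $u_1,u_2,\dots$ be the loose vertices on the way from $u$, inclusive, to the base. No other terms are affected. Let $s_1<s_2<\cdots$ be their sizes beforehand, and put $s_0=0$. If $s_{i-1}\ge s_i/2$, Lemma 3(i) applies both before and after, and $q(u_i)$ is unchanged. Call the other indices *light*.

At a light index $s_i+1\ge2(s_{i-1}+1)$. Hence at the $j$th light index we have $q(u_i)\ge s_{i-1}+1\ge2^{j-1}$ beforehand, by Lemma 3(ii), or trivially if $i=1$. Since $q(u_i)$ grows by at most $2|W|$, its term grows by at most

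$$\log\bigl(1+4|W|/2^j\bigr).$$

Each of these quantities is $O(\lambda(|W|))$, and their sum over all $j\ge1$ is $O(\lambda(|W|)^2)$.

Moreover, every $s_i$ with $i\ge1$ lies in $[1,|C|]$ or in $[w+1,w+|C|]$, where $w\ge0$ is the size of the tree already hung. There are thus at most $2\lambda(|C|)$ light indices. Taking the better of the two estimates gives the second term of (1). ∎

**Theorem 1.** *In every search, whatever the order of examination, the rules make $O(m\log m)$ changes.*

*Proof.* Initially $\Phi=0$, and $\Phi$ is never negative. Rules 0 and 1 make at most $m$ changes and leave $\Phi$ alone. So it suffices to sum (1).

Each unit uses up an odd vertex. There are therefore at most $m/2$ units in the whole search, and the first terms of (1) total $O(m\log m)$.

For each use of Rule 2 select the smaller of $W$ and $C$. A later selected set which meets this one contains all of $W\cup C$, and so is at least twice as large. Hence the selected sets with sizes in $[2^j,2^{j+1})$ are disjoint, and number at most $m/2^j$. Thus

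$$\sum\lambda\bigl(\min\{|W|,|C|\}\bigr)\le\sum_{j\ge0}(j+2)\,m/2^j=O(m),$$

and the second terms also total $O(m\log m)$. ∎

## 5. EXAMPLES AND LOWER BOUNDS

Both lower bounds come from one construction. Take a tree $T$ with root $r_0$ and a sequence $l_1,\dots,l_K$ of its leaves. For each vertex $c\ne r_0$ of $T$, subdivide the edge from $c$ to its parent by a new vertex $\bar c$, matched to $c$. Join $v_0=r_K$ to $r_0$ by an alternating path, the *stem*, made of the pieces

$$r_t,\ p_t,\ \bar p_t,\ \bar r_{t-1},\ r_{t-1}\qquad(t=K,\dots,1).$$

Finally add the nonmatching edges $(l_t,p_t)$ and $e_t=(\bar p_t,r_t)$ for each $t$. Put $e_t$ last in the lists of both its ends.

A depth-first search descends the stem and examines all of $T$ and all the edges $(l_t,p_t)$. No merger occurs, because the $p_t$ are odd. Only the edges $e_t$ remain. Let $J_t$ be the graph obtained by then adding $e_1,\dots,e_t$.

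**Lemma 5.** *The remaining stages of the search are $J_1,\dots,J_K$. In $J_t$ the vertex $\bar r_{t-1}$ is even, and every even alternating path from it to $v_0$ descends $T$ from $r_0$ to $l_t$.*

*Proof.* Read an alternating path of $J_t$ starting from $v_0$. It has no choice but to follow the stem as far as $r_t$. The odd vertices above $r_t$ therefore stay odd, and $e_{t+1}$ is the next edge examined.

Suppose the path is to end at $\bar r_{t-1}$ with a matching edge. It cannot continue $r_t,p_t,\bar p_t$, for it would then enter $\bar r_{t-1}$ by a nonmatching edge. So it continues $r_t,\bar p_t,p_t,l_t$. A vertex $c\ne r_0$ of $T$ entered by a nonmatching edge must be followed by $\bar c$ and then by the parent of $c$. The path therefore climbs to $r_0$. From there it can be completed by going back along the stem to $\bar r_{t-1}$. ∎

Thus in every labelling of $J_t$, each proper ancestor of $l_t$ in $T$ points toward $l_t$.

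**Theorem 2.** *For each $h\ge1$ there is a depth-first search, on a graph with $m=8\cdot2^h-3$ vertices and degrees at most three, in which every sequence of labellings makes more than $(h-1)2^h$ changes.*

*Proof.* Let $T$ be the complete binary tree of height $h$, and let $K=2^h$. Reach $l_t$ from $r_0$ by turning left or right according to the $h$ binary digits of $t-1$, least significant first. This is the bit-reversal sequence familiar from lower bounds for search trees [14]. Each leaf is used once, so no degree exceeds three.

Successive paths through any internal vertex of $T$ leave it toward different children. By Lemma 5, every visit to the vertex except the first forces a change of its pointer. There are $hK$ visits and $K-1$ internal vertices. ∎

The labels considered so far have to be taken on trust. A stricter sense of "local" is that of proof labelling [6], [7], in which the vertices can verify their labels.

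Allow each label an additional field of any length, whose changes are counted too. A *check of radius* $\rho\ge1$ is a fixed rule by which each vertex approves or objects. It sees the vertices within distance $\rho$ of it in $H$, with their names, their labels, and their incident matching and nonmatching edges. The check must be sound: whatever labels are placed on a stage, if all vertices approve, then every vertex with its second component filled in has a simple alternating route to $v_0$. A labelling is *checked* if all vertices approve it.

**Theorem 3.** *For checked labellings with radius $\rho$ and unrestricted label length, the least number of changes sufficient for every search is $\Theta(m\log m+m^2/\rho)$. The constants are independent of $\rho$. The lower bound holds for every check, on a depth-first search known in advance.*

*Proof.* For the lower bound, Theorem 2 supplies the first term. This also covers the case $\rho>m/20$, so suppose $\rho\le m/20$.

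Let $T$ consist of a path of $K$ edges from $r_0$ to a vertex $y$, and two paths of $K$ edges from $y$ to leaves. Let $l_t$ alternate between the two leaves. The graph has $10K+1$ vertices, and we take $K=\lfloor(m-1)/10\rfloor$. Let $\delta(x)$ be the distance of $x$ from $y$. The vertices with $\delta\le2K$ are those of the subdivided tree. Their distances from $y$ and their incident edges are the same in every $J_t$.

Fix $t\ge2$, and call the checked labellings of $J_{t-1}$ and $J_t$ old and new. Suppose they agree on all $x$ with $j<\delta(x)\le j+2\rho$, where $0\le j\le2K-2\rho$. Label $J_t$ with the old labels where $\delta\le j$ and with the new labels elsewhere.

A vertex with $\delta\le j+\rho$ sees just what it saw in the old labelling of $J_{t-1}$. Every other vertex sees just what it sees in the new labelling of $J_t$. So all vertices approve. But $\bar r_{t-1}$ has its second component filled in, while $y$ still points toward $l_{t-1}$. By Lemma 5 this contradicts soundness.

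Each of $\lfloor K/\rho\rfloor$ disjoint bands of $2\rho$ distances therefore contains a change. Summing over $t$ gives at least $(K-1)\lfloor K/\rho\rfloor=\Omega(m^2/\rho)$ changes.

For the upper bound, use the rules of Section 3 together with a thinned form of the universal proof of [7]. Choose a maximal set $N$ of vertices at pairwise distance at least $\rho$. Every vertex is within $\rho-1$ of $N$. Since $H$ is connected and the balls of radius $\lfloor(\rho-1)/2\rfloor$ about $N$ are disjoint, $|N|\le\max\{1,2m/\rho\}$. Store at each vertex of $N$ a table of all the two-component labels. A vertex approves if the following hold:

1. Some table lies within distance $\rho-1$, and all tables within distance $\rho$ agree.
2. The table gives its own label correctly.
3. Its nonempty components name neighbors along edges of the proper kind, except that $v_0$ names itself.
4. All routes in the table are simple and end at a vertex naming itself.

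Adjacent approving vertices use the same table, so the check is sound. The set $N$ and the tables need renewal only at steps where Rule 1 or Rule 2 is used, and there are at most $m$ of these. This adds $O(m+m^2/\rho)$ changes to those of Theorem 1. ∎

For $\rho=1$, labels of $O(\log m)$ bits already attain the bound. Give the even vertices nonempty intervals $I(x)$ whose nesting represents the tree defined by $\pi$ on all of them. Check condition 3 and, for each $x\ne v_0$ marked even, that $\pi(x)$ is marked even, that $I(x)\subsetneq I(\pi(x))$, and that $I(x)\cap I(\bar x)=\emptyset$ if $\bar x$ is marked even too. The vertex $\bar x$ can make these tests. They force every route to be simple and to end at $v_0$, and renewing all the intervals $m$ times costs at most $m^2$ changes.

**Corollary.** *Let a given matching be enlarged to a maximum matching by successive depth-first searches, as in [1]. In the worst case the least total number of changes is $\Theta(m^2\log m)$ without a check, and $\Theta(m^2\log m+m^3/\rho)$ with a check of radius $\rho$.*

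*Proof.* There are at most $m$ searches, and erasing the labels after each costs at most $m$. This gives the upper bounds.

For the lower bounds, take either example and give $r_K$ a mate $\bar r_K$. Add $K$ disjoint pairs of adjacent exposed vertices. Join each of these vertices to $\bar r_K$ by an edge placed first in its list.

A search from any of them passes through all the stages described above, with two more edges at the top of the stem. The vertex $\bar r_K$ stays odd throughout. The search then examines the edge to its origin's partner and augments along that edge alone. The example is left intact and is searched $K=\Omega(m)$ times. ∎

## 6. BREADTH-FIRST LABELLING

A search is *breadth-first* if it proceeds in rounds as follows. The vertex $v_0$ becomes even in round 0. Round $g+1$ examines, in any order, all unexamined edges at the vertices which became even in round $g$. A labelling is still required after every single step.

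Let $\beta(B)$ be the round in which the base of $B$ became even. By induction from Lemma 1, the base is the first vertex of its blossom to become even. The mate of a base other than $v_0$ is reached from a vertex which became even one round earlier. Hence $\beta$ strictly increases from parent to child. In a merger, therefore, $\beta(B^*)=\beta(B_0)<\beta(B_i)$ for $i\ge1$.

**Lemma 6.** *If a breadth-first search absorbs $B$ into $B^*$ in round $\tau$, then $|B^*-B|\ge\tau-\beta(B)$.*

*Proof.* Put $Z=B^*-B$. We show that some vertex of $Z$ becomes even in each round $g$ with $\beta(B)\le g<\tau$. Suppose that none does in round $g$.

Let $A$ be the set of vertices of $Z$ which are present and odd at the end of round $g$. It contains the mate $a$ of the base of $B$. The mates of the vertices of $A-\{a\}$, together with the base of $B^*$, are $|A|$ distinct vertices of $Z$. At the end of round $g$ they are the bases of $|A|$ distinct blossoms.

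Let $Q$ be one of these blossoms. Just before the merger, $Q$ lies in a blossom which is part of $B^*$ and is not $B$. So $Q\subseteq Z$. Every vertex of $Q$ was therefore even before round $g$, and all its edges belong to $H$ by the end of round $g$.

Consequently a neighbor $x\in B^*-Q$ of $Q$ is present and odd at the end of round $g$. It does not lie in $B$, for then $Q$ and $B$ would already have been in one blossom just before the merger. Thus $x\in A$.

Since $B^*$ is factor-critical, $B^*-\{a\}$ has a perfect matching. Each of the $|A|$ disjoint sets $Q$ has odd size, and so sends an edge of this matching into $A-\{a\}$. That set has only $|A|-1$ vertices, a contradiction. ∎

**Theorem 4.** *In a breadth-first search the rules of Section 3 make $O(m)$ changes.*

*Proof.* Consider the absorbed blossoms with sizes in $[s,2s)$. Any two are nested or disjoint, so at most $m/s$ of them are maximal. Those inside one maximal member form a chain $B^1\subset\cdots\subset B^k$, since two disjoint ones would not fit.

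Let $B^i$ be absorbed in round $\tau_i$. Then $\tau_i\ge\tau_1\ge\beta(B^1)$ and $\beta(B^i)\le\beta(B^1)-(i-1)$. Lemma 6 gives $|B^{i+1}-B^i|\ge i-1$ for $i<k$, whence $k=O(\sqrt s)$. So $O(m/\sqrt s)$ absorbed blossoms have sizes in $[s,2s)$.

In (1) we have $\lambda(|W|)^2=O(|W|^{1/4})$ and $|W|\le2\sum_B|B|$. The fourth root is subadditive, so (1) is $O\bigl(\sum_B|B|^{1/4}\bigr)$. Summing over the whole search with $s=1,2,4,\dots$, the number of changes is at most

$$m+O\Bigl(\sum_{j\ge0}m\,2^{-j/2}\,2^{j/4}\Bigr)=O(m).\qquad∎$$

This order is best possible for one search, since every vertex reached must be labelled. With breadth-first searches and no check, a maximum matching is thus obtained with $O(m^2)$ label changes in all. We have not determined the number of changes needed by checked labellings when the order of examination may be chosen freely.
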